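# A Short Proof of the Loss Bound for Bayesian Sequence Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence is drawn from an unknown member $\mu$ of a known countable class, and a predictor acts optimally for a Bayes mixture $\xi$ of the class. Hutter's loss bound states that, for any loss in $[0,1]$, its total expected loss exceeds the loss $L$ of the predictor that knows $\mu$ by at most $D+\sqrt{4LD+D^2}\le 2D+2\sqrt{LD}$, where $D$ is the relative entropy of $\mu$ to $\xi$. The original paper proves the weaker bound by reducing to a binary alphabet and analysing extrema case by case. It omits the long, partly numerical proof of the stronger one. We prove both in a few lines, for all finite alphabets at once. The idea is to use the difference between the two predictors' losses as the payoff of a bet.

## 1 Introduction

**Setup.** In each round $t$ a predictor has seen $x_1\dots x_{t-1}$, chooses an action, and pays a loss that depends on this action and on the next symbol $x_t$. The best action is determined by the generating distribution $\mu$. A Bayesian who knows only a class $\mathcal M\ni\mu$ uses a mixture $\xi$ of that class instead. The main theorem of Hutter [Hut03a, Thm. 2] bounds the price of this substitution by a constant plus a multiple of the square root of the optimal loss.

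Our proof rests on one observation. Bet that the $\xi$-optimal action will lose more than the $\mu$-optimal one. Under $\xi$ this bet has no expected gain, so under $\mu$ its expected log-return is at most the relative entropy. Choosing the stake well gives the theorem with its exact constants.

**Contents.** Section 2 fixes notation and bounds the relative entropy. Section 3 states the theorem and reviews its original proof and related bounds. Section 4 gives the new proof, which relies on no cited result. Section 5 reads off bounds for a single round, including the inequality whose proof was postponed in [Hut03a]. Section 6 discusses the assumptions and the sharpness of the argument.

## 2 Preliminaries

**Strings and distributions.** We keep the notation of [Hut03a]. The alphabet $\mathcal X$ is finite, $x_{1:t}:=x_1\dots x_t$, and $x_{<t}:=x_{1:t-1}$. A distribution $\rho$ on infinite sequences gives the prefix $x_{1:t}$ probability $\rho(x_{1:t})$. We write $\rho_t:=\rho(x_t|x_{<t})=\rho(x_{1:t})/\rho(x_{<t})$.

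**Mixtures.** Let $\mathcal M$ be a finite or countable class of distributions containing the true one, $\mu$. For positive weights $w_\nu$ with sum one, put

$$\xi(x_{1:n}):=\sum_{\nu\in\mathcal M}w_\nu\,\nu(x_{1:n})\;\ge\; w_\mu\,\mu(x_{1:n}).\tag{1}$$

**Expectations and relative entropy.** $\mathbf E$ is expectation under $\mu$, and $\mathbf E_t$ is the same conditioned on $x_{<t}$. We consider only histories of positive $\mu$-probability, and $\mathbf E_t$ averages only over symbols with $\mu_t>0$. By (1), these symbols also have $\xi_t>0$. Define

$$d_t:=\mathbf E_t\Big[\ln\frac{\mu_t}{\xi_t}\Big],\qquad D_n:=\sum_{t=1}^n\mathbf E[d_t].$$

As in [Sol78], the logarithms telescope, and (1) gives

$$D_n=\mathbf E\Big[\ln\frac{\mu(x_{1:n})}{\xi(x_{1:n})}\Big]\le\ln w_\mu^{-1}.\tag{2}$$

## 3 Loss Bounds

**Setup.** An action $y$ from an arbitrary set $\mathcal Y$ costs $\ell_{xy}\in[0,1]$ when the outcome is $x$. The scheme $\Lambda_\rho$ plays

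$$y_t^{\Lambda_\rho}\in\arg\min_{y\in\mathcal Y}\sum_{x_t}\rho(x_t|x_{<t})\,\ell_{x_ty}.\tag{3}$$

As in [Hut03a], a minimizer is assumed to exist, and any minimizer may be used. The instantaneous and total expected losses are

$$l_t^{\Lambda_\rho}:=\mathbf E_t\big[\ell_{x_ty_t^{\Lambda_\rho}}\big],\qquad L_n^{\Lambda_\rho}:=\sum_{t=1}^n\mathbf E\big[l_t^{\Lambda_\rho}\big].$$

**Theorem 1 (Loss bound [Hut03a, Thm. 2]).** *For every finite alphabet, every loss with values in $[0,1]$, every $\mu\in\mathcal M$ and every $n$,*

$$0\;\le\; L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}\;\le\; D_n+\sqrt{4L_n^{\Lambda_\mu}D_n+D_n^2}\;\le\; 2D_n+2\sqrt{L_n^{\Lambda_\mu}D_n},$$

*where $D_n\le\ln w_\mu^{-1}<\infty$.*

Thus either both total losses stay bounded, or both diverge and their ratio tends to one.

**Hutter's proof.** The argument in [Hut03a], sketched earlier for binary sequences in [Hut01], seeks constants $A,B>0$ with

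$$l_t^{\Lambda_\xi}\le(A+1)\,l_t^{\Lambda_\mu}+(B+1)\,d_t.\tag{4}$$

Lagrange multipliers and a vertex argument on the simplex reduce (4) to two symbols. The binary problem splits into two cases. Each is settled by locating stationary points, bounding the relative entropy by a square, and checking the sign of an auxiliary function.

This establishes (4) for $B=1+1/A$, and hence the weaker bound of Theorem 1. The stronger bound comes from $B=A/4+1/A$. For that value the paper reports a very long proof involving numerical or graphical analysis, and does not include it. We know of no complete published proof of the stronger bound for general losses.

**Related bounds.** Merhav and Feder [MF98] bound the excess loss by $\sqrt{2nD_n}$, which does not improve when $L_n^{\Lambda_\mu}$ is small.

Hutter later proved $\sqrt{L_n^{\Lambda_\xi}}-\sqrt{L_n^{\Lambda_\mu}}\le\sqrt{2H_n}$, where $H_n\le D_n$ is the total squared Hellinger distance [Hut07, Eq. (8)]. In terms of $D_n$, this bounds the excess by $2D_n+2\sqrt{2L_n^{\Lambda_\mu}D_n}$. The square-root term is too large by a factor $\sqrt2$ to give even the weaker bound of Theorem 1. Foster and Krishnamurthy [FK21] obtain bounds of a similar shape for plug-in classifiers, using triangular discrimination.

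More is known for the error loss $\ell_{xy}=1-\delta_{xy}$. For it, the symmetric inequality (8) below appears in [Hut03b], even with the total squared Euclidean distance in place of $D_n$. Yang, Eminyan, Schlüter and Ney [YESN24, Thm. 2] give a tight relative entropy bound for classification error, to which we return in Section 6.

## 4 Loss Bound Proof

**Main steps.** Let $\lambda\ge0$ and $c:=\tanh\lambda\in[0,1)$. We use the following elementary inequality, which is proved below:

$$\lambda(u-v)-\tfrac12\lambda^2(u+v)\;\le\;\ln\big(1+c(u-v)\big)\qquad\text{for }u,v\in[0,1].\tag{5}$$

Fix a history $x_{<t}$. Let $u:=\ell_{x_ty_t^{\Lambda_\xi}}$ and $v:=\ell_{x_ty_t^{\Lambda_\mu}}$ be the two losses, as functions of $x_t$, and let $K:=1+c(u-v)>0$ be the return of the bet. From $\ln z\le z-1$ and the definition (3) of $\Lambda_\xi$,

$$\mathbf E_t[\ln K]-d_t\;=\;\mathbf E_t\Big[\ln\frac{\xi_tK}{\mu_t}\Big]\;\le\;\sum_{x_t}\xi_tK-1\;=\;c\sum_{x_t}\xi_t\,(u-v)\;\le\;0.\tag{6}$$

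(Symbols with $\mu_t=0$ only add nonnegative terms to $\sum_{x_t}\xi_tK$.) Applying $\mathbf E_t$ to (5) therefore gives

$$\lambda\big(l_t^{\Lambda_\xi}-l_t^{\Lambda_\mu}\big)-\tfrac12\lambda^2\big(l_t^{\Lambda_\xi}+l_t^{\Lambda_\mu}\big)\;\le\; d_t.\tag{7}$$

Put $R:=L_n^{\Lambda_\xi}-L_n^{\Lambda_\mu}$ and $T:=L_n^{\Lambda_\xi}+L_n^{\Lambda_\mu}$. The definition of $\Lambda_\mu$ gives $R\ge0$, which is the first inequality of the theorem. Taking expectations in (7) and summing over $t$ gives $\lambda R-\frac12\lambda^2T\le D_n$. In particular $D_n\ge0$, by taking $\lambda=0$. The choice $\lambda=R/T$ yields

$$R^2\;\le\;2TD_n,\tag{8}$$

which also holds when $T=0$, as then $R=0$. Since $T=R+2L_n^{\Lambda_\mu}$, (8) says

$$(R-D_n)^2\le4L_n^{\Lambda_\mu}D_n+D_n^2.$$

Taking square roots proves the second inequality of the theorem. The third is $\sqrt{a+b}\le\sqrt a+\sqrt b$, and the bound on $D_n$ is (2). $\Box$

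**The elementary inequality (5).** Comparing Taylor coefficients, with $(2k)!\ge2^kk!$, shows $\cosh\lambda\le e^{\lambda^2/2}$. Hence $1\pm c=e^{\pm\lambda}/\cosh\lambda\ge e^{\pm\lambda-\lambda^2/2}$, and

$$e^{\lambda(u-v)-\lambda^2(u+v)/2}\;\le\;(1+c)^u(1-c)^v\;\le\;(1+cu)(1-cv)\;\le\;1+c(u-v).\tag{9}$$

The middle step is Bernoulli's inequality: on $[0,1]$, the convex function $s\mapsto(1\pm c)^s$ lies below its chord $1\pm cs$. The last step drops the term $-c^2uv$. Taking logarithms gives (5) and completes the proof of Theorem 1. $\Box$

**Origin of the ingredients.** Step (6) is Kelly's bound on the growth rate of a gambler [Kel56], or equivalently the easy half of the variational formula for relative entropy. Linear returns like $K$ occur in the Prod algorithm [CMS07], in coin betting [OP16], and in the dual form of relative entropy under a mean constraint [HT10]. Bernoulli's inequality plays a similar role in the analysis of Weighted Majority [LW94], and the estimate for $\cosh$ is the classical sub-Gaussian bound for a fair coin. Our contribution is to apply these tools to the loss difference of the two Bayes actions, through (5).

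## 5 Instantaneous Losses

Inequality (7) holds history by history, so it also controls each single round.

**Corollary 2 (Instantaneous loss bound).** *In the setting of Theorem 1, for every history of positive $\mu$-probability and every $A>0$,*

$$\begin{array}{rl}
i)&0\;\le\; l_t^{\Lambda_\xi}-l_t^{\Lambda_\mu}\;\le\; d_t+\sqrt{4\,l_t^{\Lambda_\mu}d_t+d_t^2},\\[1ex]
ii)&l_t^{\Lambda_\xi}\;\le\;(A+1)\,l_t^{\Lambda_\mu}+\big(\tfrac A4+\tfrac1A+1\big)\,d_t.
\end{array}$$

**Proof.** For $(i)$, choose $\lambda$ in (7) as in Section 4, without first averaging and summing. For $(ii)$, take $\lambda=2A/(A+2)$. Then $\lambda-\frac12\lambda^2=4A/(A+2)^2$, and $\lambda+\frac12\lambda^2$ is $A+1$ times this number. Divide (7) by $4A/(A+2)^2$. $\Box$

Part $(i)$ sharpens the bound $2d_t+2\sqrt{l_t^{\Lambda_\mu}d_t}$ of [Hut03a, Thm. 4(iii)]. Part $(ii)$ is (4) with $B=A/4+1/A$, the case postponed there.

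## 6 Conclusions

**Generalization.** The proof treats one history at a time, so the loss function may depend on $t$ and $x_{<t}$. The mixture form of $\xi$ is used only for the dominance in (1). One may also let $\xi$ be a semimeasure, such as Solomonoff's prior: if $\sum_{x_t}\xi_t\le1$, the second equality in (6) and the equality in (2) become "$\le$", and nothing else changes.

**Optimality.** The estimate for $\cosh$ serves only to make the final inequality quadratic. Omitting the first step of (9), the same proof gives

$$L_n^{\Lambda_\xi}\ln(1+c)+L_n^{\Lambda_\mu}\ln(1-c)\le D_n\qquad\text{for all }c\in[0,1).$$

For $T>0$, letting $c\to R/T$ yields, with $0\ln0:=0$,

$$L_n^{\Lambda_\xi}\ln\frac{2L_n^{\Lambda_\xi}}{T}+L_n^{\Lambda_\mu}\ln\frac{2L_n^{\Lambda_\mu}}{T}\;\le\; D_n.\tag{10}$$

This extends the first branch of the bound in [YESN24, Thm. 2] from classification error to all losses in $[0,1]$. When $L_n^{\Lambda_\mu}=0$ it gives $L_n^{\Lambda_\xi}\le\log_2w_\mu^{-1}$, which is known for the error loss [Hut03b].

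Equality in (10) can occur. Take $n=1$, the binary error loss, and two equally weighted distributions with $\mu(1)=\nu(0)=(1+r)/2$, where $0<r<1$. Then $\xi$ is uniform, and we let $\Lambda_\xi$ break the tie by predicting $0$. Here $T=1$, $R=r$, and both sides of (10) equal

$$\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r)=\tfrac12r^2+O(r^4).$$

Letting $r\to0$ shows that the constant $2$ in (8) cannot be reduced.

**Summary.** Theorem 1, including its stronger bound, follows from the two one-line estimates (6) and (9) and the maximization of a quadratic. The reduction to two symbols, the case analysis and the numerical work of the original argument are all unnecessary.
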